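# A Log-Odds Proof of the Cost-Sensitive Tracking Regret Bound for Online Window Size Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the cost-sensitive tracking-regret bound of Liu and Hsieh (2026), covering both their sharp decomposition for arbitrary aggregation rules and their explicit bound for Fixed Share. Specifically, one inequality for log-odds, applied to two test vectors, controls both the turnover and the regret. It replaces the weight-variation lemma and Hoeffding's lemma, and it halves one term of the bound. Moreover, under a known ceiling on the cost rate, the argument yields parameters in closed form.

**Keywords:** Online Learning, Fixed Share, Tracking Regret, Transaction Costs, Log-Odds

## 1 Introduction

An investor who combines portfolios built from several estimation windows must decide how quickly to move capital among them. Slow reallocation misses changes in the best window, while fast reallocation incurs transaction costs. A performance guarantee must therefore control both the regret of the aggregation weights and the distance they travel. This raises the question of whether one elementary estimate can do both.

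Liu and Hsieh (2026) established such a guarantee in two parts. Their Theorem 3.1 bounds the cost-sensitive regret of any aggregation rule by its expert-loss regret plus the cost of moving its weights. Their Corollary 3.4 makes the bound explicit for Fixed Share (Herbster and Warmuth, 1998). To obtain it, they prove a weight-variation lemma and import the tracking bound from Cesa-Bianchi and Lugosi (2006). The shortest proof of that tracking bound known to us, due to Cesa-Bianchi et al. (2012), combines the lemma of Hoeffding (1963) with a telescoping sum; see also Bousquet and Warmuth (2002).

Movement costs have also been studied outside portfolio management. For example, Blum and Burch (2000) applied expert algorithms to metrical task systems. Daniely and Mansour (2019, Section 6.1) added a movement estimate for Fixed Share to an existing regret bound. Zhang et al. (2021) charged each expert for its own movement and split the movement of the aggregate as in (2) below. However, in these analyses regret and movement receive separate estimates. Mirror descent can derive both from Pinsker's inequality (see Orabona, 2026), but this requires relative entropy and a proof of that inequality.

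Our main contribution is a proof in which both estimates come from one elementary fact: a probability changes by at most a quarter of the change in its log-odds. The proof assumes nothing beyond Jensen's inequality and one-variable calculus, and it gives both parts of the guarantee at full strength. For the decomposition, we keep the known split of the turnover, apply convexity once, and obtain sharpness from an identity. The larger saving is in the explicit bound, where the telescoping sum is the only piece of the classical tracking analysis that remains.

## 2 Problem Formulation

We follow the model of Liu and Hsieh (2026). Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with vertices $\mathbf e_j$, and let $\mathbf 1$ be the all-ones vector. With $m\ge2$ assets, the set of portfolios is $\mathcal W:=\Delta_m$.

### 2.1 Window Experts and the Aggregate Portfolio

A set $\mathcal N$ of $n\ge2$ window sizes indexes the experts. Expert $j$ holds $\mathbf w_j(t)\in\mathcal W$ at time $t$, starting from a common portfolio $\mathbf w_j(0)=\mathbf w_0$. In the application these portfolios solve rolling mean-variance problems, but here they may be arbitrary.

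Let $W(t)$ be the $m\times n$ matrix with columns $\mathbf w_j(t)$. An aggregation rule chooses $\mathbf q(t)\in\Delta_n$ and holds
$$
\widehat{\mathbf w}(t):=W(t)\mathbf q(t).
$$
With the convention $\mathbf q(0):=\mathbf q(1)$, this formula also gives $\widehat{\mathbf w}(0)=\mathbf w_0$.

### 2.2 Cost-Sensitive Tracking Regret

The outcome $\mathbf y(t)\in\mathcal Y$ is revealed after $\mathbf q(t)$ is chosen. The loss $\ell:\mathcal W\times\mathcal Y\to[a,b]$, with $a<b$, is convex in the portfolio. For a cost rate $c(t)\ge0$, the vector $\tilde{\boldsymbol\ell}(t)$ of *cost-sensitive expert losses* has entries
$$
\tilde\ell_j(t):=\ell(\mathbf w_j(t),\mathbf y(t))+c(t)\|\mathbf w_j(t)-\mathbf w_j(t-1)\|_1 .
$$
Since $\mathcal W$ has $\ell_1$-diameter $2$, these entries lie in $[a,a+D(t)]$, where
$$
D(t):=b-a+2c(t)>0 .
$$
The investor pays
$$
L(t):=\ell(\widehat{\mathbf w}(t),\mathbf y(t))+c(t)\|\widehat{\mathbf w}(t)-\widehat{\mathbf w}(t-1)\|_1 .
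$$

**Definition 2.1 (Cost-Sensitive Tracking Regret).** For integers $T\ge1$ and $0\le K\le T-1$, let $\mathcal J_{T,K}$ be the set of sequences $\mathbf j\in\mathcal N^T$ with $j_t\ne j_{t+1}$ for at most $K$ values of $t$. Set
$$
R^c_{\rm track}(T,K):=\sum_{t=1}^T L(t)-\min_{\mathbf j\in\mathcal J_{T,K}}\sum_{t=1}^T\tilde\ell_{j_t}(t).
$$

## 3 Theoretical Results

### 3.1 Cost-Sensitive Regret Decomposition

We begin with Theorem 3.1 of Liu and Hsieh (2026).

**Theorem 3.1 (Sharp Regret Decomposition).** *For every aggregation rule and every minimizing sequence $\mathbf j\in\mathcal J_{T,K}$,*
$$
R^c_{\rm track}(T,K)\le\sum_{t=1}^T\Big[\mathbf q(t)^\top\tilde{\boldsymbol\ell}(t)-\tilde\ell_{j_t}(t)\Big]+\sum_{t=1}^T c(t)\|\mathbf q(t)-\mathbf q(t-1)\|_1. \tag{1}
$$
*No coefficient smaller than $1$ on the second sum is valid for all expert portfolios and aggregation rules.*

*Proof.* Fix $t$ and write
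$$
\widehat{\mathbf w}(t)-\widehat{\mathbf w}(t-1)=\big(W(t)-W(t-1)\big)\mathbf q(t)+W(t-1)\big(\mathbf q(t)-\mathbf q(t-1)\big). \tag{2}
$$
The columns of $W(t-1)$ have unit $\ell_1$-norm, so the last term has norm at most $\|\mathbf q(t)-\mathbf q(t-1)\|_1$. The function
$$
f(\mathbf p):=\ell(W(t)\mathbf p,\mathbf y(t))+c(t)\big\|\big(W(t)-W(t-1)\big)\mathbf p\big\|_1
$$
is convex on $\Delta_n$, and $f(\mathbf e_j)=\tilde\ell_j(t)$. Hence
$$
L(t)-c(t)\|\mathbf q(t)-\mathbf q(t-1)\|_1\le f(\mathbf q(t))\le\mathbf q(t)^\top\tilde{\boldsymbol\ell}(t),
$$
and summing over $t$ gives (1).

For sharpness, take $m=n$, $\ell\equiv a$, $c(1)=0$, and $W(t)=I$ for $t\ge1$. Then $\widehat{\mathbf w}(t)=\mathbf q(t)$ and $\tilde\ell_j(t)=a$ for $t\ge1$. For every rule, the first sum in (1) vanishes and the regret equals the second sum. That sum is positive if $T\ge2$, $c(2)>0$, and $\mathbf q(2)\ne\mathbf q(1)$. ∎

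### 3.2 Fixed Share Updates

Fix $\eta>0$ and $\alpha\in[0,1)$, and let $\mathbf u:=\mathbf 1/n$. Fixed Share starts at $\mathbf q(1)=\mathbf u$ and sets
$$
q^{\exp}_j(t):=\frac{q_j(t)e^{-\eta\tilde\ell_j(t)}}{\sum_{k\in\mathcal N}q_k(t)e^{-\eta\tilde\ell_k(t)}},
\qquad
\mathbf q(t+1):=(1-\alpha)\mathbf q^{\exp}(t)+\alpha\mathbf u. \tag{3}
$$
All weights stay positive. The case $\alpha=0$ is Hedge.

### 3.3 Fixed Share Regret Bounds

The following lemma controls both sums in (1).

**Lemma 3.2 (Log-Odds Inequality).** *Let $\mathbf p,\mathbf q\in\Delta_n$ have positive entries, with $r\le p_j/q_j\le re^h$ for all $j$, where $r>0$ and $h\ge0$. Then*
$$
(\mathbf p-\mathbf q)^\top\mathbf z\le h/4\qquad\text{for every }\mathbf z\in[0,1]^n .
$$

*Proof.* Put $P:=\mathbf p^\top\mathbf z$ and $Q:=\mathbf q^\top\mathbf z$. We may assume $P>Q$. Then $\mathbf z\notin\{\mathbf 0,\mathbf 1\}$, so $0<Q<P<1$. The hypothesis gives $P\le re^hQ$ and $1-P=\mathbf p^\top(\mathbf 1-\mathbf z)\ge r(1-Q)$. Since $v(1-v)\le1/4$,
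$$
4(P-Q)\le\int_Q^P\frac{dv}{v(1-v)}=\log\frac PQ-\log\frac{1-P}{1-Q}\le h. \qquad ∎
$$

Define
$$
\mathcal C(K,\alpha,n,T):=\log n+K\log\frac n\alpha+(T-1-K)\log\frac1{1-\alpha},
$$
where the middle term is $0$ if $K=0$, and $\infty$ if $\alpha=0<K$. This is the complexity term of Liu and Hsieh.

**Corollary 3.3 (Explicit Bound for Fixed Share).** *The weights (3) satisfy*
$$
\begin{aligned}
R^c_{\rm track}(T,K)\le{}&\frac{\mathcal C(K,\alpha,n,T)}{\eta}+\frac\eta8\sum_{t=1}^T D(t)^2\\
&+\frac\eta2\sum_{t=2}^T c(t)D(t-1)+2\alpha\Big(1-\frac1n\Big)\sum_{t=2}^T c(t).
\end{aligned} \tag{4}
$$

Corollary 3.4 of Liu and Hsieh (2026) has $\eta$ in place of $\eta/2$ and starts the last sum at $t=1$, so it follows from (4).

*Proof.* Assume $\alpha>0$ or $K=0$, since otherwise the bound is infinite. Fix $t$, and abbreviate $\mathbf q=\mathbf q(t)$, $\mathbf x=\tilde{\boldsymbol\ell}(t)$, and $D=D(t)$. For $0\le s\le\eta$, let
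$$
p_j(s):=\frac{q_je^{-sx_j}}{\sum_k q_ke^{-sx_k}},
$$
so that $\mathbf p(0)=\mathbf q$ and $\mathbf p(\eta)=\mathbf q^{\exp}(t)$. Because $x_j\in[a,a+D]$, Lemma 3.2 applies to $\mathbf p(s)$ and $\mathbf q$ with $h=sD$.

*Step 1: Turnover.* Take $s=\eta$, and let $\mathbf z$ be the indicator of $\{j:p_j(\eta)>q_j\}$. The lemma reads $\frac12\|\mathbf q^{\exp}(t)-\mathbf q\|_1\le\eta D/4$. Since $\mathbf q(t+1)-\mathbf q=(1-\alpha)(\mathbf q^{\exp}(t)-\mathbf q)+\alpha(\mathbf u-\mathbf q)$, we obtain
$$
\|\mathbf q(t+1)-\mathbf q(t)\|_1\le\frac{\eta D(t)}2+\alpha\|\mathbf u-\mathbf q(t)\|_1. \tag{5}
$$
By convexity, the last norm is at most $\|\mathbf u-\mathbf e_j\|_1=2(1-1/n)$. As $\mathbf q(0)=\mathbf q(1)$, the second sum in (1) is at most the second line of (4).

*Step 2: Regret.* Take $z_k=1-(x_k-a)/D$. The lemma reads $(\mathbf q-\mathbf p(s))^\top\mathbf x\le sD^2/4$. Thus, for every $j$,
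$$
\mathbf q^\top\mathbf x-x_j-\frac{sD^2}4\le\mathbf p(s)^\top\mathbf x-x_j=\frac{d}{ds}\log p_j(s).
$$
Averaging over $s\in[0,\eta]$ gives
$$
\mathbf q(t)^\top\tilde{\boldsymbol\ell}(t)-\tilde\ell_j(t)\le\frac1\eta\log\frac{q_j^{\exp}(t)}{q_j(t)}+\frac{\eta D(t)^2}8. \tag{6}
$$

*Step 3: Summation.* Sum (6) over $t$ with $j=j_t$. Since $q_{j_1}(1)=1/n$ and $q^{\exp}_{j_T}(T)\le1$,
$$
\sum_{t=1}^T\log\frac{q^{\exp}_{j_t}(t)}{q_{j_t}(t)}\le\log n+\sum_{t=1}^{T-1}\log\frac{q^{\exp}_{j_t}(t)}{q_{j_{t+1}}(t+1)} .
$$
By (3), every ratio on the right is at most $n/\alpha$, and it is at most $1/(1-\alpha)$ when $j_t=j_{t+1}$. Use the latter bound at exactly $T-1-K$ such times, and the former at the other $K$ times. The total is at most $\mathcal C(K,\alpha,n,T)$, so the first sum in (1) is at most the first line of (4). ∎

**Remark 3.4 (Origin of the Ingredients).** The statement of Lemma 3.2 is known. The least admissible $h$ is the Hilbert projective distance, and Cohen and Fausti (2023, Theorem 5.1) prove the sharper bound $\|\mathbf p-\mathbf q\|_1\le2\tanh(h/4)$ by optimizing over the vertices of a Hilbert ball. The path $\mathbf p(s)$ is the usual exponential tilt, which also appears in Liu and Hsieh's weight-variation lemma and in proofs of Hoeffding's lemma. Inequality (6) is a rescaled form of Lemma 1 of Cesa-Bianchi et al. (2012), who derive it from Hoeffding's lemma, and Step 3 is their telescoping argument. Bounding regret through stability is a standard idea; see Kalai and Vempala (2005). What we add is the observation that one log-odds computation supplies both (5) and (6) with no loss in the constant $1/8$.

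### 3.4 Parameter Selection and Asymptotic No-Regret

Liu and Hsieh tune $\alpha$ and $\eta$ by minimizing their upper bound, so their tuning results carry over unchanged. With positive costs and $K\ge1$, however, their $\alpha$ is defined by an implicit equation. Inequality (5) avoids this, because sharing can only undo movement that exponential weighting has already made. The results of this subsection are not needed for the proofs above.

**Proposition 3.5 (Closed-Form Parameters).** *Suppose $c(t)\le\bar c$ for all $t$. Put $\bar D:=b-a+2\bar c$ and $\bar A_T:=T\bar D^2/8+(T-1)\bar c\bar D$. Then the weights (3) satisfy*
$$
R^c_{\rm track}(T,K)\le\frac{\mathcal C(K,\alpha,n,T)}\eta+\eta\bar A_T. \tag{7}
$$
*For $K\le T-2$, let $B_T:=(K+1)\log n+(T-1)H\big(\tfrac K{T-1}\big)$, where $H$ is the binary entropy in nats. The choices $\alpha=K/(T-1)$ and $\eta=\sqrt{B_T/\bar A_T}$ give*
$$
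R^c_{\rm track}(T,K)\le2\sqrt{\bar A_TB_T}. \tag{8}
$$

*Proof.* See Appendix A. ∎

**Remark 3.6 (Constant Cost Rate).** If $c(t)\equiv\bar c$, then (7) is the bound in Corollary 3.4 of Liu and Hsieh with its last term deleted. Since $B_T=\min_\alpha\mathcal C(K,\alpha,n,T)$, the bound (8) is strictly smaller than their optimized bound whenever $\bar c>0$ and $K\ge1$.

**Corollary 3.7 (Asymptotic No-Regret).** *Let $n,a,b$ be fixed, $c(t)\in[0,1]$, and $K(T)=o(T)$. For each large $T$, choose the parameters of Proposition 3.5 with $\bar c=1$. Then*
$$
\limsup_{T\to\infty}\frac{R^c_{\rm track}(T,K(T))}T\le0 .
$$

*Proof.* See Appendix A. ∎

## 4 Concluding Remarks

We have proved the cost-sensitive tracking-regret bound of Liu and Hsieh without importing a regret theorem or a concentration inequality. The log-odds inequality gives the turnover when tested against an indicator, and the regret when tested against the losses.

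The one-step estimate (6) does not involve the sharing rule. The same approach may therefore be useful for other mixing schemes, such as those of Bousquet and Warmuth (2002), once the movement caused by their mixing step is bounded.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## Appendix A: Technical Proofs

*Proof of Proposition 3.5.* Put $\varepsilon:=\eta\bar D/2$ and $d(t):=\|\mathbf q(t)-\mathbf u\|_1$. Step 1 in the proof of Corollary 3.3 gives $\|\mathbf q^{\exp}(t)-\mathbf q(t)\|_1\le\varepsilon$. Hence, by (3),
$$
d(t+1)=(1-\alpha)\|\mathbf q^{\exp}(t)-\mathbf u\|_1\le(1-\alpha)\big(d(t)+\varepsilon\big).
$$
If $\alpha d(t)\le\varepsilon$, then $\alpha d(t+1)\le(1-\alpha)(1+\alpha)\varepsilon\le\varepsilon$. Since $d(1)=0$, induction gives $\alpha d(t)\le\varepsilon$ for all $t$. Inequality (5) now yields
$$
\|\mathbf q(t+1)-\mathbf q(t)\|_1\le\eta\bar D .
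$$
The second sum in (1) is therefore at most $\eta(T-1)\bar c\bar D$. By Steps 2 and 3, the first sum is at most $\mathcal C(K,\alpha,n,T)/\eta+\eta T\bar D^2/8$. This proves (7). At $\alpha=K/(T-1)$ we have $\mathcal C(K,\alpha,n,T)=B_T$, and substituting the stated $\eta$ gives (8). ∎

*Proof of Corollary 3.7.* We have $\bar A_T=O(T)$. Since $K(T)=o(T)$ and $H(v)\to0$ as $v\to0$, we also have $B_T=o(T)$. The right side of (8) is thus $o(T)$. ∎
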